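# Hierarchical Classification Without the Cascade: The Price of Coherent Node Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The OvA-Cascade algorithm of Ramaswamy, Tewari and Agarwal (2015) trains a binary classifier at each node of a hierarchy, and resolves their contradictions with a cascade. We ask what it costs to use a binary learner whose node classifiers never contradict one another, so that no cascade is needed. We call such a learner *coherent*, and show that the cost is exponential. For noiseless halfspaces on the unit sphere in $\mathbb R^d$, the optimal coherent error from $m$ examples is $\Theta(m^{-2/d})$, against $\tilde O(d/m)$ without coherence. For $d\le m\le e^d$ it is $\frac12-\Theta((\ln m/d)^{1/4})$. All constants are absolute. For any class closed under complements, we characterize the optimal coherent error up to a constant factor by a matching density. For finite classes, the worst case is equivalent to the Ruzsa–Szemerédi problem on induced matchings. Finally, every VC class can be learned coherently under arbitrary noise, with a guarantee that holds for all hierarchies and edge lengths.

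## 1. Introduction

A standard way to classify into a taxonomy is to learn, for each node, whether the label lies below that node. The resulting classifiers can disagree. A document may be accepted as *tennis* and rejected as *sport*, or accepted as both *sport* and *finance*.

This difficulty is well known (Silla Jr. & Freitas, 2011). It is handled by reconciling the outputs afterwards (Barutcuoglu et al., 2006; Obozinski et al., 2008) or by training the nodes jointly (Giunchiglia & Lukasiewicz, 2020). Ramaswamy et al. (2015) reconcile one-vs-all SVMs by a bottom-up cascade, and prove consistency for the tree-distance loss.

Their description of the Bayes classifier suggests that reconciliation might be avoidable. The optimal prediction is the deepest node whose subtree has conditional probability above $\frac12$, whatever the edge lengths. The nodes passing this test always form a path, so the Bayes classifiers of the binary problems never disagree. Nor do their nearest neighbor estimates. Can a binary learner have this property and still learn a linear classifier from about as few examples as an SVM?

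To our knowledge this question has not been studied. Classical lower bounds for local methods concern specific algorithms and highly variable targets (Bengio et al., 2005). Ours hold for a single halfspace, and for every algorithm that is monotone in the training *labels*. This property is different from monotonicity of the risk as examples are added (Phuong & Lampert, 2019; Bousquet et al., 2022). Our contributions are as follows.

- We determine the optimal coherent error for halfspaces on the sphere, uniformly in the sample size and dimension. Any constant advantage over random guessing takes $e^{\Omega(d)}$ examples.
- We characterize the optimal coherent error of every class closed under complements. This is an analogue of the one-inclusion theorem of Haussler et al. (1994).
- We show that the worst case over finite classes equals, up to constants, the extremal density of Ruzsa–Szemerédi graphs.
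- We give a coherent hinge-loss algorithm that agnostically learns any VC class, and bound its tree-distance regret.

Complete proofs are in the supplementary material.

## 2. Preliminaries

Let $\mathcal X$ be the instance space, and let $H=([n],E,W)$ be a tree on the labels with root $r$. The loss $\ell^H(y,y')$ is the length of the path from $y$ to $y'$. Let $D(y)$ be the subtree rooted at $y$, and let $W_y$ be the length of the edge above $y\neq r$.

A *binary subroutine* $L$ receives instances $x_1,\dots,x_m$, a set $T\subseteq[m]$ of positive indices, and a random seed. It returns a set $L(T)\subseteq\mathcal X$, where we suppress the instances and the seed. We place no restriction on its running time or on the form of its output.

Given labels $y_1,\dots,y_m\in[n]$, *node-wise training* runs $L$ on $T_y=\{j:y_j\in D(y)\}$ for each $y\ne r$, with a common seed. Node $y$ *accepts* $x$ if $x\in L(T_y)$, and the root always accepts. We call $L$ *coherent* if, for every tree, sample, seed and $x$, the accepting nodes form a path starting at the root. The prediction $g(x)$ is then the end of that path.

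**Proposition 1.** *A subroutine $L$ is coherent if and only if, for all instances and seeds,*

- *(C1) $T\subseteq T'$ implies $L(T)\subseteq L(T')$, and*
- *(C2) $T\cap T'=\emptyset$ implies $L(T)\cap L(T')=\emptyset$.*

*In that case, for every $x$ and every label $y'$,*

$$\ell^H(y',g(x))=\sum_{y\ne r}W_y\,\big|\mathbf 1(y'\in D(y))-\mathbf 1(x\in L(T_y))\big|.\tag{1}$$

This observation is not new in substance. With the examples regarded as voters, it is the consistency condition for issue-by-issue voting on a tree (Nehring & Puppe, 2007).

Any strict majority vote with nonnegative, label-independent weights is coherent. This covers nearest neighbor rules and nonnegative kernel smoothers, in any representation learned from unlabeled data.

### 2.1. Conventions and Notations

By Equation 1, the tree-distance risk of a coherent subroutine is a weighted sum of binary risks, so we mostly study the latter.

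For $A\subseteq\mathcal X$, let $T_A=\{j:x_j\in A\}$. With $X_1,\dots,X_m,X$ drawn i.i.d. from $\mu$, define

$$\operatorname{err}(L,\mu,A)=\mathbf P\big(X\in L(T_A)\,\triangle\,A\big),\qquad \varepsilon(\mathcal A,m)=\inf_{L\text{ coherent}}\ \sup_{\mu,\ A\in\mathcal A}\operatorname{err}(L,\mu,A).$$

Classes $\mathcal A$ are nonempty and closed under complements. This is natural, since moving the root preserves $\ell^H$ and complements some of the binary problems.

We write $\varepsilon_d(m)$ for the same quantity when $\mathcal A$ consists of the affine halfspaces of $\mathbb R^d$, and $\mu$ is fixed to be the uniform distribution $\sigma$ on the unit sphere.

The *traces* of $\mathcal A$ on a tuple $(z_1,\dots,z_k)$ are the sets $\{i:z_i\in A\}$ for $A\in\mathcal A$. We assume that the family of traces depends measurably on the tuple.

## 3. Optimal Coherent Rates for Linear Node Classifiers

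In this section we answer the question for linear classifiers, the class used in the experiments of Ramaswamy et al. (2015).

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge3$.*

*a. For all $m\ge1$,*
$$c\,m^{-2/d}\le\varepsilon_d(m)\le C\,m^{-2/d}.$$

*b. For all $d\le m\le e^d$,*
$$c\Big(\frac{\ln m}{d}\Big)^{1/4}\le\frac12-\varepsilon_d(m)\le C\Big(\frac{\ln m}{d}\Big)^{1/4}.$$

A small error $\epsilon$ therefore requires $(\Theta(1)/\epsilon)^{d/2}$ examples, although there is no noise and the marginal distribution is known.

In contrast, any halfspace consistent with the sample has expected error $O(d\ln m/m)$ (Blumer et al., 1989). A cascade returning a deepest accepting node is correct whenever all node classifiers are. So on a fixed tree with noiseless linear node problems, it has risk $O(d\ln m/m)$. Allowing the node classifiers to disagree saves an exponential number of examples.

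The lower bounds come from the following lemma, which uses only a form of (C1).

**Lemma 3.** *Let $d\geq3$. Let $L,L'$ be subroutines with a common seed such that $L(T)\subseteq L'(T')$ whenever $T\subseteq T'$. Then, under $\sigma$, some halfspace $A$ satisfies*

$$\mathbf P\big(X\in A\setminus L(T_A)\big)+\mathbf P\big(X\in L'(T_A)\setminus A\big)\ \ge\ \max\Big\{\frac12-\Big(\frac{\ln 2m}{d}\Big)^{1/4},\ \frac{m^{-2/d}}{110}\Big\}.$$

*Proof. (Outline.)* Draw a halfspace with a Gaussian normal vector, and suppose it contains the test point $x$.

1. Reflect the normal vector in the hyperplane orthogonal to $x$. This preserves its distribution and reverses the score of $x$.
2. The training instances are nearly orthogonal to $x$, so their scores barely move. Lowering the threshold slightly keeps all positive instances positive.
3. The set of positive instances has grown, but $x$ has left the halfspace. One of the two targets must therefore be misclassified at $x$.

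The second bound uses a similar pairing, in which the first halfspace protrudes from the second only in a thin lens around $x$. ∎

Steps 1 and 2 are a Gaussian version of an idea that Fischer et al. (2002) used to construct induced matchings.

Lemma 3 applies even if the tree is fixed and each node has its own subroutine. Take a path on three nodes with unit edge lengths. Use $L'$ at the middle node and $L$ at the leaf, and suppose the leaf never accepts without its parent. Label $A$ with the leaf and its complement with the root. By Equation 1, the tree-distance risk is at least the bound in the lemma.

The upper bounds use two different rules. For part b, we take a majority of about $\sqrt{d/\ln m}$ independent nearest neighbor votes. For part a, we accept $x$ if it lies in a halfspace with no negative instances that shares a training instance with every halfspace containing $x$ at least as deeply.

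## 4. A Characterization for General Classes

In this section we show that the obstruction behind Lemma 3 is, up to a constant factor, the only one.

Two traces $B,B'$ *touch at $i$* if $B\cap B'=\{i\}$. Let $B_1,\dots,B_N$ be a list of traces on a $k$-tuple, with repetitions allowed. Join two distinct positions of the list if their traces touch at $i$, and let $\nu_i$ be the size of a maximum matching in this graph. The *touching density* of $\mathcal A$ is

$$\lambda_{\mathcal A}(k)=\sup\ \frac1{kN}\sum_{i=1}^k\nu_i,$$

where the supremum is over all $k$-tuples and all nonempty finite lists.

**Theorem 4.** *For every class $\mathcal A$ and every $m\ge1$,*

$$\frac1e\,\lambda_{\mathcal A}(m+1)\le\varepsilon(\mathcal A,m)\le4\,\lambda_{\mathcal A}(m+1).$$

The proof follows the leave-one-out method of Haussler et al. (1994). Their one-inclusion graph joins $B$ to the complement of $B'$ when $B\cap B'=\{i\}$ *and* $B\cup B'=[k]$. Coherence removes the second condition, and the number of conflicts can then be much larger.

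**Example 1.** Let $\mathcal A$ consist of the rows and columns of $\mathbb N\times\mathbb N$ and their complements. Its VC dimension is finite, so unrestricted learners achieve error $O(1/m)$. In a $q\times q$ grid, every point is the touching point of a row and a column. Hence $\lambda_{\mathcal A}(q^2)\ge1/(2q)$, and coherent learners have error $\Omega(m^{-1/2})$. Theorem 7b below shows that this is tight.

## 5. Finite Classes and Ruzsa–Szemerédi Graphs

Without coherence, $O(\ln|\mathcal A|)$ examples suffice for constant error. In this section we identify the corresponding quantity for coherent learners.

A matching in a graph is *induced* if no other edge joins two of its vertices. Consider $N$-vertex graphs whose edges are partitioned into $k$ induced matchings, possibly empty. Let $\operatorname{rs}(N,k)$ be their largest number of edges, divided by $kN$. Let $\bar\varepsilon(N,m)$ be the supremum of $\varepsilon(\mathcal A,m)$ over classes with at most $2N$ members.

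**Theorem 5.** *For all $N,m\ge1$,*

$$\frac1e\operatorname{rs}(N,m+1)\le\bar\varepsilon(N,m)\le12\operatorname{rs}(6N,m+1).$$

We combine this with two known results, both reviewed by Fox et al. (2017).

- There are $N$-vertex graphs that decompose into $N^{\Omega(1/\ln\ln N)}$ induced matchings of size $N/6-o(N)$ (Fischer et al., 2002).
- For fixed $\gamma>0$ and large $N$, no $N$-vertex graph decomposes into at least $\gamma N$ induced matchings, each of size at least $\gamma N$ (Ruzsa & Szemerédi, 1978).

**Corollary 6.** *Fix $0<\epsilon\le1/20$. The least $m$ with $\bar\varepsilon(N,m)\le\epsilon$ is at least $N^{\Omega(1/\ln\ln N)}$ and at most $o(N)$.*

Since Theorem 5 goes in both directions, narrowing this gap is equivalent to narrowing the corresponding gap for graphs.

## 6. Coherent-OvA Algorithm

In this section we show that coherence does not change *which* classes are learnable, even with noisy labels.

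The *dual VC dimension* of $\mathcal A$ is the largest number of its members whose Venn diagram has no empty cell. It is finite whenever the VC dimension is (Assouad, 1983), and it is at most $d$ for halfspaces in $\mathbb R^d$. Let $d^*\ge1$ be an upper bound on it.

Our subroutine groups the instances into cells that no member of $\mathcal A$ cuts often. The cells come from the reweighting idea of Chazelle & Welzl (1989). Put $k=m+1$ and $\eta=30k^{-1/(d^*+2)}$. Section B.6 shows that when $\eta\le1$, every $k$-tuple has a random map $\pi:[k]\to[k]$, taking at most $(30/\eta)^{d^*}$ values, such that

$$\mathbf E\,\big|\{i:\mathbf 1(i\in B)\ne\mathbf 1(\pi(i)\in B)\}\big|\le\eta k\quad\text{for every trace }B.\tag{2}$$

When $\eta>1$, let $\pi$ be constant.

**Algorithm 1: Coherent-OvA**

*Input:* a sample $(x_1,y_1),\dots,(x_m,y_m)$, a tree, and a test instance $x$.

1. Insert $x$ among the instances at a uniformly random position $I\in[k]$.
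2. Draw $\pi$ for this unlabeled tuple.
3. Keep each training position $j$ with $\pi(j)=\pi(I)$ independently with probability $\frac12$.
4. Let node $y\neq r$ accept if a strict majority of the kept labels lie in $D(y)$.
5. Return the end of the accepting path.

Step 4 is the decision of an SVM without offset on the kept examples, with kernel $\mathbf 1(\pi(i)=\pi(j))$ and any regularization parameter. The algorithm therefore still minimizes the one-vs-all hinge loss, over a function space that makes the cascade unnecessary.

**Theorem 7.**

*a. The binary subroutine of Algorithm 1 is coherent. For every distribution of $(X,t)$ on $\mathcal X\times\{\pm1\}$, its expected error is at most*
$$\inf_{A\in\mathcal A}\mathbf P\big(\mathbf 1(X\in A)\ne\mathbf 1(t=1)\big)+32\,m^{-1/(d^*+2)}.$$

*b. If $d^*\ge2$, then $\varepsilon(\mathcal A,m)\le240\,m^{-1/d^*}$.*

**Corollary 8.** *For every tree, all edge lengths and every distribution on $\mathcal X\times[n]$, the classifier $g$ of Algorithm 1 satisfies*

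$$\mathbf E\,\ell^H(Y,g(X))\le\sum_{y\ne r}W_y\Big[\inf_{A\in\mathcal A}\mathbf P\big(\mathbf 1(X\in A)\ne\mathbf 1(Y\in D(y))\big)+32\,m^{-1/(d^*+2)}\Big].$$

*If $\mathcal A$ contains each set $\{x:\mathbf P(Y\in D(y)\mid X=x)>\frac12\}$, then the expected $\ell^H$-regret is at most $32\,m^{-1/(d^*+2)}\sum_{y\neq r}W_y$.*

Like the Bayes classifier, $g$ does not depend on the edge lengths. It competes with a separate choice of $A$ at each node, even when those choices contradict one another.

For halfspaces under arbitrary marginals, Lemma 3 and Theorem 7 show that the coherent sample complexity is $(1/\epsilon)^{\Theta(d)}$ for $\epsilon\le10^{-3}$ and $d\geq 3$, with or without noise.

## 7. Conclusion

The Bayes classifiers at the nodes of a hierarchy are coherent, but requiring the same of their separately trained estimates imposes the curse of dimensionality, even on linear models. Some exchange of information between nodes, through a cascade or joint training, is needed for sample efficiency.

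Several questions remain open. For halfspaces under arbitrary marginals, we locate the exponent of the noiseless rate only between $1/d$ and $2/d$. We do not know whether the dual VC dimension in Theorem 7 can be replaced by a multiple of the VC dimension. Our lower bounds concern exact coherence, and we have not determined the cost of permitting rare contradictions.

---

# Supplementary Material

## A. Additional Notation and Setup

Write $A(\mathbf v,\tau)=\{z:\langle\mathbf v,z\rangle>\tau\}$. Open and closed halfspaces differ by $\sigma$-null sets. We use the following standard facts, with $d\ge3$.

**(F1)** Fix a unit vector $x$ and write $z\sim\sigma$ as $z=x\cos\theta+\mathbf e\sin\theta$. Then $\mathbf e$ is uniform on the unit sphere of $x^\perp$ and independent of $\theta$. The angle $\theta$ has density $\kappa_d\sin^{d-2}\theta$ on $[0,\pi]$, where $\frac12\le\kappa_d\le\sqrt{d/(2\pi)}$.

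**(F2)** We have $\mathbf E\exp(s\langle x,z\rangle)\le\exp(s^2/(2d))$ for all real $s$. Hence $\mathbf E\max_{j\le m}|\langle x,X_j\rangle|\le\sqrt{2\ln(2m)/d}$.

**(F3)** (Wendel, 1962.) Take $K\ge1$ i.i.d. points with a centrally symmetric density on the unit sphere of $\mathbb R^{d-1}$. They lie in an open hemisphere with probability $\mathbf P(\mathrm{Bin}(K-1,\frac12)\le d-2)$.

**(F4)** (The Funk–Hecke and Laplace formulas; Atkinson & Han, 2012.) The operator that averages a function over $\{z:\langle x,z\rangle=\gamma\}$ multiplies spherical harmonics of degree $l$ by $\mathbf E(\gamma+\mathrm i\sqrt{1-\gamma^2}\,e_1)^l$. Here $e_1$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

**(F5)** (Haussler, 1995.) Let $0<\eta\le1$. Suppose a family of sets has VC dimension at most $d^*$, and its pairwise symmetric differences have probability greater than $\eta$. Then it has at most $e(d^*+1)(2e/\eta)^{d^*}\le(30/\eta)^{d^*}$ members.

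## B. Proofs

### B.1. Proof of Proposition 1

By (C1), the parent of an accepting node accepts. By (C2), no two incomparable nodes accept. So the accepting nodes form a path from the root.

Conversely, every nested pair $T\subseteq T'$ arises on a path with three nodes, and every disjoint pair arises on a root with two children. Coherence on these two trees gives (C1) and (C2).

The edge above $y$ lies between $y'$ and $g(x)$ if and only if exactly one of them is in $D(y)$. Also, $g(x)\in D(y)$ if and only if $y$ accepts $x$. This gives Equation 1. ∎

### B.2. Proof of Lemma 3

Draw $\mathbf v\sim N(0,I_d)$ and $\tau$ uniform on $[-a,a]$, independently of each other and of everything else. Put $A=A(\mathbf v,\tau)$. It suffices to bound the average over $A$ of the left side of the lemma.

Condition on $X=x$, the training instances and the seed. Write $\mathbf v=sx+\mathbf v_\perp$, where $s\sim N(0,1)$ is independent of $\mathbf v_\perp\in x^\perp$.

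Let $\Omega$ be a set of pairs $(s,\tau)$ with $s>\tau$ and $|\tau|\le a$. Suppose $(s,\tau)\mapsto(s',\tau')$ is an injection from $\Omega$ into $\{s'<\tau',\,|\tau'|\le a\}$ that preserves the measure of $(s,\tau)$. Put $A'=A(s'x+\mathbf v_\perp,\tau')$, so that $x\in A\setminus A'$.

Changing variables in the second term shows that the average is at least

$$\mathbf P\big(\Omega,\ X\notin L(T_A)\big)+\mathbf P\big(\Omega,\ X\in L'(T_{A'})\big)\ \ge\ \mathbf P\big(\Omega,\ T_A\subseteq T_{A'}\big).\tag{3}$$

The inequality in (3) is the hypothesis on $L$ and $L'$. We make two choices of $\Omega$.

**First bound.** Let $\rho=\max_j|\langle x,x_j\rangle|$, and take

$$\Omega=\{s>a,\ -a+2\rho s\le\tau\le a\},\qquad(s',\tau')=(-s,\ \tau-2\rho s).$$

This map preserves measure, and $s'<-a\le\tau'\le a$. If $x_j\in A$, then

$$\langle s'x+\mathbf v_\perp,x_j\rangle=\langle\mathbf v,x_j\rangle-2s\langle x,x_j\rangle>\tau'.$$

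So $T_A\subseteq T_{A'}$ throughout $\Omega$, and the right side of (3) equals

$$\mathbf P(\Omega)\ge\mathbf P(s>a)-\frac{\mathbf E\rho\cdot\mathbf E\max(s,0)}{a}\ge\frac12-\frac{a+\mathbf E\rho/a}{\sqrt{2\pi}}.$$

Take $a=(2\ln(2m)/d)^{1/4}$. By (F2), $\mathbf E\rho\le a^2$. The bound follows because $2^{1/4}\sqrt{2/\pi}<1$.

**Second bound.** Let $a=1$ and $\delta=m^{-2/d}/4$, and take

$$\Omega=\{\tfrac12\le s\le1,\ s-\delta<\tau<s\},\qquad(s',\tau')=(-s,-\tau).$$

Then $\mathbf P(\Omega)\ge0.149\,\delta/2$. Fix $x$ and $(s,\tau)\in\Omega$, and let $\theta$ be the angle between $x$ and $X_j$. If $X_j\in A\setminus A'$, then

$$|\langle\mathbf v_\perp,X_j\rangle|\le s\cos\theta-\tau<\delta.$$

This forces $\cos\theta\ge\tau/s>1-2\delta\ge\frac12$, and so $\sin^2\theta\le4\delta$.

Given $X_j$, the variable $\langle\mathbf v_\perp,X_j\rangle$ is $N(0,\sin^2\theta)$. It lies in $(-\delta,\delta)$ with probability at most $\delta/\sin\theta$. Using (F1), $1\le2\cos\theta$ and $\kappa_d\le d-2$, we get

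$$\mathbf P(X_j\in A\setminus A')\le2\delta\kappa_d\int_0^{\arcsin\sqrt{4\delta}}\sin^{d-3}\theta\cos\theta\,d\theta\le\frac{(4\delta)^{d/2}}2=\frac1{2m}.$$

By a union bound, $T_A\subseteq T_{A'}$ with conditional probability at least $\frac12$. So the right side of (3) is at least $0.149\,\delta/4\ge m^{-2/d}/110$. ∎

### B.3. Proof of Theorem 2

Both lower bounds on $\varepsilon_d(m)$ follow from Lemma 3 with $L=L'$. We prove the upper bounds.

**Part a.** For a unit vector $\mathbf v$, define the *depth* of $x$ in $A(\mathbf v,\tau)$ as

$$u_{\mathbf v,\tau}(x)=\min\Big\{1,\ \frac{\langle\mathbf v,x\rangle-\tau}{|\langle\mathbf v,x\rangle|+d^{-1/2}}\Big\}.$$

A halfspace *certifies* $x$ if $x$ has positive depth in it, and it shares a training instance with every halfspace in which $x$ has at least that depth. Let $L(T)$ be the set of points certified by some halfspace $A$ with $T_A\subseteq T$.

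Condition (C1) is immediate. Any two certifiers of $x$ share a training instance, by applying the definition to the one of smaller depth. This gives (C2).

Fix a target $A(\mathbf v,\tau)$. Let $A_X$ be whichever of $A(\mathbf v,\tau)$ and $A(-\mathbf v,-\tau)$ contains $X$, and let $U$ be the depth of $X$ in $A_X$. If $A_X$ certifies $X$, the prediction is correct. For a positive $X$ this is immediate. A negative $X$ is accepted under the complementary labeling, and is therefore rejected by (C2).

*Step 1: $\mathbf P(U\le u)\le6u$ for all $u>0$.*

Put $\zeta=\sqrt d\,\langle\mathbf v,X\rangle$ and $\zeta_0=\sqrt d\,\tau$. By (F1), the density $p$ of $\zeta$ is even, nonincreasing in $|\zeta|$, and at most $\frac12$. Hence $|\zeta|p(\zeta)\le\frac12$, and so $p(\zeta)\le1/(1+|\zeta|)$.

We may assume $u\le\frac12$. Then $U\le u$ means $|\zeta-\zeta_0|\le u(1+|\zeta|)$, which implies

$$\tfrac23(1+|\zeta_0|)\le1+|\zeta|\le2(1+|\zeta_0|).$$

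The set of such $\zeta$ has length at most $4u(1+|\zeta_0|)$, and on it $p\le3/(2(1+|\zeta_0|))$. The claim follows.

*Step 2: the probability that certification fails.*

Fix $X=x$ with $U=u>0$, and use the coordinates of (F1). Suppose that

$$u_{\mathbf v',\tau'}(x)\ge u,\qquad\theta<\pi/2,\qquad\sin^2\theta\le u,\qquad\langle\mathbf v',\mathbf e\rangle>-\sqrt{u/d}.$$

Put $s'=\langle\mathbf v',x\rangle$. Since $1-\cos\theta\le\sin^2\theta\le u$,

$$\begin{aligned}\langle\mathbf v',z\rangle-\tau'&=(s'-\tau')-(1-\cos\theta)s'+\langle\mathbf v',\mathbf e\rangle\sin\theta\\&>u\big(|s'|+d^{-1/2}\big)-u|s'|-ud^{-1/2}=0.\end{aligned}\tag{4}$$

Choose a unit vector $\mathbf e_0\in x^\perp$ whose span contains the projection of $\mathbf v$ on $x^\perp$, and let

$$Q=\big\{z:\ \theta<\pi/2,\ \sin^2\theta\le u,\ |\langle\mathbf e_0,\mathbf e\rangle|<\sqrt{u/d}\big\}.$$

By (4), $Q\subseteq A_X$. For $0\le\beta\le1$ we have $\mathbf P(|\langle\mathbf e_0,\mathbf e\rangle|<\beta)\ge2\beta/\pi$. To see this, project $\mathbf e$ on a plane containing $\mathbf e_0$ and normalize, which can only increase the absolute inner product. So (F1) gives

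$$q:=\sigma(Q)\ge\frac{u^{(d-1)/2}}{2(d-1)}\cdot\frac2\pi\sqrt{\frac ud}\ge\frac{u^{d/2}}{\pi d^{3/2}}.$$

Suppose $A_X$ fails to certify $x$. By (4), there is a $\mathbf v'$ such that every training instance in $Q$ has $\langle\mathbf v',\mathbf e\rangle<0$.

Let $K\sim\mathrm{Bin}(m,q)$ be the number of these instances. Given $K$, their directions $\mathbf e$ are i.i.d. with a centrally symmetric density. For $K\geq1$, (F3) and Markov's inequality bound the conditional failure probability by

$$2^{d-2}\,\mathbf E\,2^{-\mathrm{Bin}(K-1,1/2)}\le2^d(3/4)^K.$$

The last bound also holds for $K=0$. So the failure probability is at most

$$2^d(1-q/4)^m\le\frac{4\cdot2^d}{mq}\le\Big(\frac{u_0}u\Big)^{d/2},\qquad u_0=70\,m^{-2/d}.$$

Here we used $4\pi d^{3/2}\le17.5^{d/2}$ for $d\ge3$.

*Step 3: averaging.* Since $d\ge3$, Steps 1 and 2 bound the error by

$$\mathbf E\min\{1,(u_0/U)^{3/2}\}=\int_0^1\mathbf P\big(U<u_0\,\xi^{-2/3}\big)\,d\xi\le18u_0.$$

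**Part b.** Now put $\rho=\sqrt{\ln m/d}$, so that $d^{-1/2}\le\rho\le1$. Below, $c_1,c_2,\rho_0$ are positive absolute constants.

Let $b\le1/\rho$ be odd, and form $b$ disjoint blocks of $m'=\lfloor m/b\rfloor$ examples. Since $b\le\sqrt d\le\sqrt m$, we have $m'\ge\max\{3,m^{1/4}\}$. Predict the majority label of the nearest neighbors of $x$ in the $b$ blocks. This rule is coherent.

Let $f$ be the $\pm1$ indicator of the target. Let $Z$ be the nearest neighbor of $X$ in one block, and put

$$\Gamma=\langle X,Z\rangle,\qquad\alpha=\mathbf Ef(X),\qquad\phi(x)=\mathbf E[f(Z)\mid X=x].$$

The law of $(X,Z)$ is rotation invariant. By symmetry we may assume $\alpha\ge0$.

*Step 1: $\mathbf E[f\phi]\ge c_1\rho$.*

Condition on $\Gamma$ and on the oriented great circle from $X$ to $Z$. Then $X$ is uniform on this circle, and $f$ changes sign at most twice on it. Therefore $\mathbf P(f(X)\ne f(Z))\le\mathbf E\arccos\Gamma/\pi$, which gives $\mathbf E[f\phi]\ge\frac2\pi\mathbf E\arcsin\Gamma$.

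Let $\gamma_1,\dots,\gamma_{m'}$ be the inner products of $X$ with the block. They are i.i.d. and symmetric, so

$$2\,\mathbf E\arcsin\Gamma=\mathbf E\big[\arcsin\max_j\gamma_j-\arcsin\min_j\gamma_j\big]\ge\mathbf E\big[\max_j\gamma_j-\min_j\gamma_j\big].$$

Write $\gamma_j=G_j/\sqrt{G_j^2+\chi_j^2}$, with independent standard Gaussians $G_j$ and chi-square variables $\chi_j^2$ with $d-1$ degrees of freedom. The following three events are independent, and each has probability bounded below by an absolute constant:

- $\max_{j<m'}G_j\ge\frac12\sqrt{\ln m'}$;
- $\chi_j^2\le2d$ for the maximizing index $j<m'$;
- $\gamma_{m'}\le0$.

When all three occur, $\max_j\gamma_j-\min_j\gamma_j\ge\frac13\sqrt{\ln m'/d}\ge\rho/6$. This proves the claim.

*Step 2: $\mathbf E(\phi-\alpha)^2\le16\rho^2$.*

The number $\gamma+\mathrm i\sqrt{1-\gamma^2}\,e_1$ has modulus at most $\min\{1,|\gamma|+|e_1|\}$. By (F4) and (F2), the map $f\mapsto\phi$ multiplies each harmonic of degree $l\ge1$ by a number of modulus at most

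$$\mathbf E|\Gamma|+(d-1)^{-1/2}\le4\rho.$$

It fixes constants. The claim follows from Parseval's identity.

*Step 3: the majority vote.*

Suppose $b\ge3$. Let $M(\beta)$ be the expected majority of $b$ independent signs with mean $\beta$. Differentiating the binomial sum gives

$$M'(\beta)=a_b(1-\beta^2)^{(b-1)/2},\qquad a_b=\frac b{2^{b-1}}\binom{b-1}{(b-1)/2}\in\big[\sqrt b/2,\ \sqrt b\,\big].$$

In particular $|M''|\le2b$, and $M$ is concave on $[0,1]$. So $J(\beta)=M(\beta)-\beta M'(\beta)$ is nonnegative and nondecreasing on $[0,1]$.

Given $X$, the votes are independent. Taylor's theorem at $\alpha$ and Steps 1 and 2 give

$$\begin{aligned}1-2\operatorname{err}=\mathbf E[fM(\phi)]&\ge\alpha M(\alpha)+M'(\alpha)\big(\mathbf E[f\phi]-\alpha^2\big)-16b\rho^2\\&\ge c_1\rho\,M'(\alpha)+\alpha J(\alpha)-16\rho.\end{aligned}\tag{5}$$

For $0\le\beta\le b^{-1/2}$ we have $(1-\beta^2)^{(b-1)/2}\ge\frac12$. There are two cases.

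*Case 1: $\alpha\le b^{-1/2}$.* Then $M'(\alpha)\ge\sqrt b/4$.

*Case 2: $\alpha>b^{-1/2}$.* Then $\alpha J(\alpha)\ge1/(18\sqrt b)$, because

$$J(\alpha)\ge\int_0^{b^{-1/2}}a_b(b-1)\beta^2(1-\beta^2)^{(b-3)/2}\,d\beta\ge\frac{b-1}{12b}\ge\frac1{18}.$$

For $\rho\le\frac13$, take $b$ to be the largest odd integer not exceeding $1/\rho$, so that $b\ge1/(3\rho)$. In both cases (5) is at least $c_2\sqrt\rho-16\rho$. This is at least $c_2\sqrt\rho/2$ when $\rho\le\rho_0$, for a suitable $\rho_0\le\frac13$.

For $\rho>\rho_0$, take $b=1$. Step 1 then gives $1-2\operatorname{err}\ge c_1\sqrt{\rho_0}\sqrt\rho$.

Since $\sqrt\rho=(\ln m/d)^{1/4}$, the proof is complete. ∎

### B.4. Proof of Theorem 4

Put $k=m+1$.

**Lower bound.** Fix a tuple $(z_1,\dots,z_k)$ and targets $A_1,\dots,A_N$ with traces $B_1,\dots,B_N$. Generate the training and test instances by drawing indices uniformly from $[k]$.

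Suppose the test index is $i$ and no training index is $i$. If $B_a$ and $B_{a'}$ touch at $i$, then $T_{A_a}$ and $T_{A_{a'}}$ are disjoint. By (C2), $z_i$ is rejected for one of these two targets, although it belongs to both. So at least $\nu_i$ of the $N$ targets are misclassified. The average error over the targets is at least

$$\Big(1-\frac1k\Big)^m\frac1{kN}\sum_i\nu_i\ge\frac1{ekN}\sum_i\nu_i.$$

**Upper bound.** Fix a tuple with family of traces $\mathcal F$. A *plan* chooses, for each $i\in[k]$, a family $\mathcal K_i\subseteq\{B\in\mathcal F:i\in B\}$ in which no two members, equal or distinct, touch at $i$. The *cost* of a trace $B$ is $|\{i\in B:B\notin\mathcal K_i\}|$.

Let $V$ be the minimum, over distributions on plans, of the largest expected cost of a trace. Let $R(N)$ be the maximum of $\sum_i\nu_i$ over lists from $\mathcal F$ of length at most $N$. We claim that for every integer $N\ge1$,

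$$V\le\frac2N\,R(N+2|\mathcal F|).\tag{6}$$

By the minimax theorem, it suffices to find, for each probability vector $p$ on $\mathcal F$, a plan whose $p$-average cost obeys this bound.

List $\lceil Np_B\rceil+1$ copies of each $B$. This list has length at most $N+2|\mathcal F|$. For each $i$, take a maximum matching of pairs touching at $i$. Let $\mathcal K_i$ consist of the traces that contain $i$ and have at least two unmatched copies. This is a plan, since otherwise a matching could be extended.

If $i\in B$ and $B\notin\mathcal K_i$, then at least $Np_B$ copies of $B$ are matched. So the total $p$-weight of such traces is at most $2\nu_i/N$. Summing over $i$ proves (6).

By definition, $R(N)\le kN\lambda_{\mathcal A}(k)$. Letting $N\to\infty$ in (6) gives $V\le2k\lambda_{\mathcal A}(k)$.

We now define the subroutine. Using the seed, insert $x$ among the training instances at a uniform position $I$, and reindex $T$ accordingly. Draw a plan from an optimal distribution for the resulting family $\mathcal F$. Accept $x$ if some $B\in\mathcal K_I$ satisfies $B\setminus\{I\}\subseteq T$.

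Condition (C1) is immediate. If $x$ were accepted for two disjoint sets, their witnesses would touch at $I$. So (C2) holds too.

Let $B$ be the trace of the target. If $I\in B$, the prediction is correct whenever $B\in\mathcal K_I$. If $I\notin B$, it is correct whenever $[k]\setminus B\in\mathcal K_I$, by (C2). Since the instances are i.i.d., $I$ is uniform given the tuple and the plan. Hence

$$\mathbf P(\text{error}\mid\text{tuple})\le2V/k\le4\lambda_{\mathcal A}(k).\tag{7}$$

This completes the proof. ∎

### B.5. Proof of Theorem 5 and Corollary 6

Again put $k=m+1$.

**Lower bound.** Take an $N$-vertex graph partitioned into induced matchings $M_1,\dots,M_k$. For a vertex $a$, let $B_a\subseteq[k]$ index the matchings that cover $a$. These sets are also used by Fox et al. (2017).

If $\{a,a'\}\in M_i$, then no other matching covers both $a$ and $a'$, since the matchings are induced. So $B_a\cap B_{a'}=\{i\}$.

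Let $\mathcal A$ consist of the sets $B_a$ and their complements in $\mathcal X=[k]$. The list $(B_a)$ has $\nu_i\ge|M_i|$, and Theorem 4 gives the bound.

**Upper bound.** Take any list of traces, and for each $i$ a maximum matching $M_i$ of pairs touching at $i$. These matchings are edge-disjoint, because a pair touches at no more than one point.

Each $M_i$ is induced in their union. Indeed, any two traces covered by $M_i$ both contain $i$, so they cannot touch at $j\ne i$. After adding isolated vertices, we obtain $R(6N)\le6Nk\operatorname{rs}(6N,k)$.

If $|\mathcal A|\le2N$, then (6) with $2N$ in place of $N$ gives $V\le6k\operatorname{rs}(6N,k)$. The first inequality of (7) finishes the proof.

**The corollary.** The graphs of Fischer et al. give $\operatorname{rs}(N,k)\ge\frac16-o(1)$ for all $k$ up to $N^{\Omega(1/\ln\ln N)}$, since matchings can be deleted. As $1/(6e)>1/20$, the lower bound follows.

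For the upper bound, fix $\beta,\gamma>0$ and put $k=\lceil\beta N\rceil$. Suppose $\operatorname{rs}(6N,k)>\gamma$. Each matching in an extremal graph has at most $3N$ edges, so at least $\gamma k$ of them have at least $3\gamma N$ edges. Deleting the others contradicts the theorem of Ruzsa and Szemerédi for large $N$. Hence $\bar\varepsilon(N,\lceil\beta N\rceil-1)\to0$ for every $\beta>0$. ∎

### B.6. Proof of Theorem 7 and Corollary 8

Fix a $k$-tuple with traces $\mathcal F$. For a probability vector $p$ on $\mathcal F$, let $\Delta_p(i,j)$ be the total weight of the traces containing exactly one of $i$ and $j$.

The family of sets $\{B\in\mathcal F:i\in B\}$, indexed by $i$, has VC dimension at most $d^*$. By (F5), for $0<\eta\le1$, a set of indices at pairwise distance greater than $\eta$ has at most $(30/\eta)^{d^*}$ elements.

**Part a.** The voters are chosen without reference to the labels, so the strict majority rule satisfies (C1) and (C2). If $\eta>1$, the error bound is trivial. Assume $\eta\le1$.

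Given $p$, choose a maximal set of indices at pairwise distance greater than $\eta$. Let $\pi$ map each index to a chosen one within distance $\eta$. The $p$-average of the count in (2) is $\sum_i\Delta_p(i,\pi(i))\le\eta k$. By the minimax theorem, some distribution on maps with at most $(30/\eta)^{d^*}$ values satisfies (2).

Condition on $\pi$ and on the full labeled tuple, with labels $t_1,\dots,t_k\in\{\pm1\}$. The test position remains uniform. Let $\xi_1,\dots,\xi_k$ be independent fair $\{0,1\}$ variables indicating which positions are kept.

Consider a fiber $F$ of $\pi$, and put

$$\Sigma=\sum_{j\in F}t_j,\qquad Z=\sum_{j\in F}\xi_jt_j,\qquad Z_i=Z-\xi_it_i.$$

When $i\in F$ is the test position, the subroutine accepts if and only if $Z_i>0$.

The decisions $\mathbf 1(Z_i>0)$ and $\mathbf 1(Z>0)$ can differ only if $Z_i$ takes one particular value, which is $0$ if $t_i=1$ and $1$ if $t_i=-1$. Since $Z_i$ is a shifted $\mathrm{Bin}(|F|-1,\frac12)$ variable, this has probability at most $|F|^{-1/2}$. The expected number of such positions in $F$ is therefore at most $\sqrt{|F|}$.

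The constant decision $\mathbf 1(Z>0)$ is either a best constant on $F$, or makes $|\Sigma|$ more mistakes than one. The latter requires $|Z-\Sigma/2|\ge|\Sigma|/2$. So its expected excess is at most $2\,\mathbf E|Z-\Sigma/2|\le\sqrt{|F|}$.

There are at most $(30/\eta)^{d^*}=k^{d^*/(d^*+2)}$ fibers. By Cauchy–Schwarz, the expected number of mistakes over all $k$ test positions exceeds that of the best fiberwise constant rule by at most

$$2\sum_F\sqrt{|F|}\le2k\cdot k^{-1/(d^*+2)}.$$

Let $B$ be the trace of any fixed $A\in\mathcal A$. The rule $i\mapsto\mathbf 1(\pi(i)\in B)$ is fiberwise constant. By (2), it makes at most $\eta k$ more mistakes than $A$, on average over $\pi$. Dividing by $k$ and averaging over the labeled tuple bounds the excess error over $A$ by

$$\eta+2k^{-1/(d^*+2)}=32k^{-1/(d^*+2)}.$$

**Part b.** Take a list of $N$ traces, and let $p$ be its empirical distribution. If two traces touch at $i$, then for every $j\ne i$, one of them contains $i$ and omits $j$. Hence $\nu_i/N\le\Delta_p(i,j)$ for all $j\ne i$.

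It follows that, for every $\eta>0$, at most $(30/\eta)^{d^*}$ indices have $\nu_i/N>\eta$. For $d^*\ge2$ this gives

$$\frac1{kN}\sum_i\nu_i\le\int_0^\infty\min\Big\{1,\ \frac{(30/\eta)^{d^*}}k\Big\}\,d\eta\le60\,k^{-1/d^*}.$$

Theorem 4 now gives the bound.

**The corollary.** Apply part a at each node and sum using Equation 1. For the last statement, note that the risk of any classifier $g'$ equals

$$\sum_{y\ne r}W_y\,\mathbf P\big(\mathbf 1(g'(X)\in D(y))\ne\mathbf 1(Y\in D(y))\big).$$

This is at least the weighted sum of the binary Bayes risks, and under the stated assumption each of those is attained in $\mathcal A$. ∎
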